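\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Finite-Sample Guarantee for Estimating\\
the Order of a Non-Parametric Hidden Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du Roy de Chaumaray, El Kolei, Etienne and Marbac estimate the order of a
non-parametric hidden Markov model by thresholding the singular values of a
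kernel integral operator. For an explicit threshold, their main theorem bounds
the probabilities of overestimation and of exact recovery. A short,
self-contained proof of both bounds is given, with the same threshold and under
fewer assumptions. It rests on one application of Gr\"onwall's lemma to the
hyperbolic cosine of the estimation error, and it uses no coupling, no spectral
gap and no imported concentration inequality. The original statement also
asserts that underestimation has probability exactly zero. This clause is shown
to be false for every model with at least two states, and it is replaced by an
exponential bound. As a by-product, overestimation is controlled by a threshold
that does not involve the mixing time.
\end{abstract}

\section{Introduction}

In a finite-state hidden Markov model (HMM), an unobserved Markov chain moves
among $L$ states, and each observation is drawn from a distribution attached to
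the current state. The number $L$, called the order, has to be chosen before the
other parameters can be estimated. This paper concerns finite-sample guarantees
for that choice when the emission distributions belong to no given parametric
family.

Early results on order estimation rely on the likelihood (see for instance
\citealp{GB03}). In the non-parametric setting, \citet{GCR16} obtain
identifiability from a full rank transition matrix and linearly independent
emission distributions, and \citet{Leh19} constructs consistent least-squares and
spectral estimators of the order. For mixtures observed through independent
samples, \citet{KM21} avoid the choice of a functional basis by estimating the
rank of an integral operator. \citet{DEEM22} carry this method over to HMMs, and
their main theorem is the subject of the present paper. Its difficulty lies in
showing that an average of dependent random operators concentrates, in
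Hilbert--Schmidt norm, at the scale $(\tm/n)^{1/2}$, where $\tm$ is the mixing
time of the hidden chain. They obtain this from two results of \citet{Pau15}: a
bounded-differences inequality based on Marton couplings, and a variance bound
based on the pseudo-spectral gap.

Other tools exist for such averages. \citet{Pin94} treats vector-valued
martingales through the hyperbolic cosine of the norm. Markov chains can be
reduced to martingales by solving a Poisson equation, as is done for
Hilbert-valued observables by \citet{KVR26} and \citet{KBVR26}. Under an absolute
spectral gap, \citet{Kac26} gives a short proof of Hoeffding's inequality for
scalars and, with a dimensional factor, for matrices. The work closest to ours is
that of \citet{DM15}, which extends a method of \citet{Rio00} and \citet{DD03} to
smooth Banach spaces. They expand a power of the norm of a partial sum to second
order and replace the future summands by their conditional expectations.

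This paper applies the expansion of Rio and of Dedecker and Merlev\`ede to the
function used by Pinelis. Both ideas belong to those authors. Our observation is
that together they produce a \emph{linear} integral inequality, from which
Gr\"onwall's lemma gives both terms of the required threshold at once, with
smaller constants. The hidden chain enters only through a geometric series. We
recover the whole theorem of \citet{DEEM22} except for the clause that
underestimation has probability zero, which we disprove and repair. Our comments
on that theorem refer to the arXiv preprint; we have not compared it with the
journal version.

Section~\ref{sec:setting} sets out the model and the estimator.
Section~\ref{sec:results} states the results and compares the proofs, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:prelim} states two
lemmas, Appendix~\ref{app:main} derives the results from them, and
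Appendix~\ref{app:lemmas} proves them.

\section{Order of the model and integral operators}\label{sec:setting}

\subsection{Hidden Markov model}

Let $X_1,\ldots,X_{n+1}$ be a stationary Markov chain on $\{1,\ldots,L\}$, with
transition matrix $A$ and stationary distribution $\pi$. Given this chain, the
observations $Y_1,\ldots,Y_{n+1}\in\R^d$ are independent, and $Y_t$ has density
$f_{X_t}$.

\begin{assumption}\label{ass:model}
The matrix $A$ is invertible, irreducible and aperiodic, and $f_1,\ldots,f_L$ are
linearly independent elements of $L^2(\R^d)$.
\end{assumption}

Let $\Pi$ be the $L\times L$ matrix whose rows all equal $\pi$, and let
$\|B\|_\infty=\max_\ell\sum_m|B[\ell,m]|$, which is a submultiplicative norm. The
mixing time is
\[
\tm=\min\{j\geq1:\ \|A^j-\Pi\|_\infty\leq 1/2\},
\]
the first time at which every row of $A^j$ is within $1/4$ of $\pi$ in total
variation.

\subsection{Integral operators}

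We identify a function $\phi\in L^2(\R^{2d})$ with the operator
$\omega\mapsto\int\omega(z)\phi(z,\cdot)\dd z$ on $L^2(\R^d)$. The
Hilbert--Schmidt norm is then the $L^2$ norm, written $\|\cdot\|$. With
$(f\otimes g)(z_1,z_2)=f(z_1)g(z_2)$, the density of $(Y_1,Y_2)$ is
\[
T=\sum_{\ell,m=1}^L\pi_\ell A[\ell,m]\,f_\ell\otimes f_m .
\]
The $f_\ell$ are linearly independent and the matrix $(\pi_\ell A[\ell,m])$ is
invertible, so $T$ has rank $L$. Denoting singular values by
$\sigma_1\geq\sigma_2\geq\cdots$, we thus have $\sigma_L(T)>0$. The operator is
smoothed with a product kernel $K_h^d(u)=\prod_{j=1}^dK_{hj}(u_j)$ of bandwidth
$h>0$.

\begin{assumption}\label{ass:kernel}
For each $j$, $K_{hj}(u)=h^{-1}K_j(u/h)$, where $K_j\in L^1(\R)\cap L^2(\R)$ and
$\int K_j=1$.
\end{assumption}

The kernels may take negative values. Put $k_y=K_h^d(\cdot-y)$ and
$\kappa_h=\|K_h^d\|^2$, so that $\|k_y\otimes k_{y'}\|=\kappa_h$ for all $y,y'$.
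This constant is written $\|K_h\|_2^{2d}$ in \citet{DEEM22}. With
$\mu_\ell=\E[k_{Y_1}\mid X_1=\ell]$, the smoothed operator is
\[
T_h=\E[k_{Y_1}\otimes k_{Y_2}]
=\sum_{\ell,m=1}^L\pi_\ell A[\ell,m]\,\mu_\ell\otimes\mu_m ,
\]
so $\rank T_h\leq L$. It is also the convolution of $T$ with
$K_h^d\otimes K_h^d$. Minkowski's inequality, the continuity of translations in
$L^2$ and dominated convergence therefore give
\begin{equation}\label{eq:bias}
\|T_h-T\|\leq\int_{\R^{2d}}\big|(K_1^d\otimes K_1^d)(w)\big|\,
\|T(\cdot-hw)-T\|\dd w\longrightarrow0\qquad(h\to0).
\end{equation}
The scaling in Assumption~\ref{ass:kernel} is used only for this limit.

\subsection{Estimator of the order}

For a Hilbert--Schmidt operator $\phi$ and $\ell\geq1$, let
\begin{equation}\label{eq:r}
r_\ell(\phi)=\Big[\sum_{j\geq\ell}\sigma_j^2(\phi)\Big]^{1/2}
=\min_{\rank R<\ell}\|\phi-R\| .
\end{equation}
The second equality is the classical theorem on best low-rank approximation
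\citep{Sch07}. Being the distance to a set, $r_\ell$ is $1$-Lipschitz. The
estimator of \citet{DEEM22} with threshold $\tau>0$ is
\[
\hat L(\tau,h)=\operatorname{card}\{\ell\geq1:\ r_\ell(\hat T_h)>\tau\},
\qquad\text{where}\quad
\hat T_h=\frac1n\sum_{t=1}^nk_{Y_t}\otimes k_{Y_{t+1}} .
\]
Since $r_\ell$ is non-increasing in $\ell$, we have $\hat L(\tau,h)\geq\ell$ if
and only if $r_\ell(\hat T_h)>\tau$.

\section{Properties of the estimator}\label{sec:results}

\subsection{Non-asymptotic results}

We begin with the main theorem of \citet{DEEM22}. Its first part concerns
overestimation and holds for every bandwidth. Its second part concerns exact
recovery.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, let $n\geq1$, $h>0$,
$0<\alpha<1$ and
\begin{equation}\label{eq:tau}
\tau_{\alpha,h}=\frac{\kappa_h}{n^{1/2}}
\left[\Big(36\,\frac{n+1}{n}\,\tm\ln\frac1\alpha\Big)^{1/2}
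+(9+8\tm)^{1/2}\right].
\end{equation}
Then
\begin{equation}\label{eq:over}
\PP\big(\hat L(\tau_{\alpha,h},h)>L\big)<\alpha .
\end{equation}
Moreover, there is $h_0>0$, depending only on $T$ and the kernels, such that if
$h\leq h_0$ and $\sigma_L(T)\geq2\tau_{\alpha,h}$, then
\begin{equation}\label{eq:exact}
\PP\big(\hat L(\tau_{\alpha,h},h)=L\big)>1-\alpha .
\end{equation}
\end{theorem}

The threshold \eqref{eq:tau} is the original one, and the hypotheses are weaker.
We impose no condition on the moments or the Fourier transforms of the kernels,
and no differentiability on the densities. The original second part asks for $h$
small and $\sigma_L(T)>2\tau_{\alpha,h}+\varepsilon$ with $\varepsilon>0$. Here
no margin $\varepsilon$ is needed. The proof in fact gives \eqref{eq:exact} for
every $h$ such that $\sigma_L(T_h)\geq1.95\,\tau_{\alpha,h}$.

The original second part also asserts that
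$\PP(\hat L(\tau_{\alpha,h},h)<L)=0$, a point that its proof does not address.
The next proposition shows that this cannot hold and gives a substitute.

\begin{proposition}\label{prop:under}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:kernel} hold.
\begin{enumerate}
\item[(i)] If $L\geq2$, then $\PP(\hat L(\tau,h)<L)>0$ for all $n\geq1$, $h>0$
and $\tau>0$.
\item[(ii)] If $h\leq h_0$ and $\sigma_L(T)\geq2\tau_{\alpha,h}$, then
\[
\PP\big(\hat L(\tau_{\alpha,h},h)<L\big)<\alpha_\star:=
\exp\left(-\frac{n}{36(n+1)\tm}
\Big[\frac{n^{1/2}\sigma_L(T)}{2\kappa_h}-(9+8\tm)^{1/2}\Big]^2\right)\leq\alpha.
\]
\end{enumerate}
\end{proposition}

For fixed $\alpha$, $h$ and $\varepsilon<\sigma_L(T)$, the condition
$\sigma_L(T)>2\tau_{\alpha,h}+\varepsilon$ holds for all large $n$. Part (i)
therefore does contradict the original clause. By (ii), for fixed $h\leq h_0$ the
probability in question is exponentially small in $n$.

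Let us compare the proof of Theorem~\ref{thm:main} with the earlier arguments.
\citet{DEEM22} treat the mean of $\|\hat T_h-T_h\|$ and its fluctuations
separately. For the mean, they build a Markov chain of consecutive states and
observations, bound its mixing time, pass to its pseudo-spectral gap, and
integrate a pointwise covariance bound. For the fluctuations, they verify a
bounded-differences property and invoke the coupling inequality of \citet{Pau15}.
All these steps, including the two imported theorems, are replaced by
Lemmas~\ref{lem:conc} and~\ref{lem:mix}, whose full proofs take about a page.

Lemma~\ref{lem:conc} is a variant of Corollary~3.2 of \citet{DM15}. That
corollary comes from an induction on $n$, a non-linear integral inequality for
each moment, and an optimization over the order of the moment. Combined with
Lemma~\ref{lem:mix}, it would put $8e(2+3\tm)$ in front of $\ln(1/\alpha)$, where
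\eqref{eq:tau} has $36\tm$. The argument below skips these three steps and gives
$8+24\tm$.

The threshold \eqref{eq:tau} contains the unknown $\tm$, which leads
\citet{DEEM22} to calibrate it from the data. A second use of
Lemma~\ref{lem:conc} shows that the control of overestimation does not require
this quantity. This by-product plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:free}
Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, for all $n\geq1$, $h>0$
and $0<\alpha<1$,
\[
\PP\big(\hat L(\tau^\circ_{\alpha,h},h)>L\big)<\alpha,\qquad\text{where}\quad
\tau^\circ_{\alpha,h}=\kappa_h\,(2/n)^{1/2}\Big(1+2\sqrt{\ln(1/\alpha)}\Big).
\]
\end{proposition}

Thus $\hat L(\tau^\circ_{\alpha,h},h)$ is a lower confidence bound for the order,
of level $1-\alpha$, that can be computed from the observations alone.

\subsection{Asymptotic results}

As in \citet{DEEM22}, consistency follows by letting the level tend to zero
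slowly enough.

\begin{corollary}\label{cor:consistent}
Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, if $h_n\to0$,
$\tau_n\to0$ and $n^{1/2}\tau_n/\kappa_{h_n}\to\infty$, then
$\PP(\hat L(\tau_n,h_n)=L)\to1$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The finite-sample guarantee for the integral-operator estimator of the order
follows from Gr\"onwall's lemma, a geometric series and the low-rank
approximation theorem. The probability of underestimation is exponentially small,
but it is not zero. The mixing time is needed only to guarantee that all the
states are detected.

\appendix

\section{Preliminary results}\label{app:prelim}

The first lemma is a deviation bound for dependent sums. The second says that it
applies to $\hat T_h-T_h$.

\begin{lemma}\label{lem:conc}
Let $V_1,\ldots,V_n$ be random elements of a real separable Hilbert space,
adapted to a filtration $(\F_t)$, and let $\gamma\geq0$ be a constant. Suppose
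that for $s=1,\ldots,n$, almost surely,
\begin{equation}\label{eq:hyp}
\|V_s\|\leq2,\qquad\E\|V_s\|\leq1,\qquad
\sum_{t=s+1}^n\big\|\E[V_t\mid\F_s]\big\|\leq\gamma .
\end{equation}
Then, for every $a>0$,
\[
\PP\left(\Big\|\sum_{t=1}^nV_t\Big\|\geq
\sqrt{2n(1+\gamma)}\,\big(1+2\sqrt a\big)\right)<e^{-a}.
\]
\end{lemma}

\begin{lemma}\label{lem:mix}
In the setting of Section~\ref{sec:setting}, let
$U_t=\kappa_h^{-1}k_{Y_t}\otimes k_{Y_{t+1}}$ and
$\F_t=\sigma(X_i,Y_i:\ i\leq t+1)$. Then the variables $V_t=U_t-\E U_t$ are
adapted and satisfy \eqref{eq:hyp} with $\gamma=3\tm$.
\end{lemma}

\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $V_t$ as in Lemma~\ref{lem:mix}, we have
$\hat T_h-T_h=(\kappa_h/n)\sum_{t=1}^nV_t$. By Lemma~\ref{lem:conc} with
$a=\ln(1/\alpha)$, with probability greater than $1-\alpha$,
\begin{equation}\label{eq:event}
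\|\hat T_h-T_h\|<\frac{\kappa_h}{n^{1/2}}
\Big[\big((8+24\tm)\,a\big)^{1/2}+(2+6\tm)^{1/2}\Big]\leq0.95\,\tau_{\alpha,h}.
\end{equation}
The last inequality holds because $8+24\tm\leq\frac89\cdot36\tm$,
$\ 2+6\tm\leq\frac89(9+8\tm)$ and $\frac89<0.95^2$.

On the event \eqref{eq:event}, since $\rank T_h\leq L$, formula \eqref{eq:r}
gives $r_{L+1}(\hat T_h)\leq\|\hat T_h-T_h\|<\tau_{\alpha,h}$. Hence
$\hat L(\tau_{\alpha,h},h)\leq L$, which proves \eqref{eq:over}.

By \eqref{eq:bias} and the continuity of $r_L$, $\sigma_L(T_h)=r_L(T_h)$ tends to
$r_L(T)=\sigma_L(T)>0$ as $h\to0$. Choose $h_0$ such that
$\sigma_L(T_h)\geq0.975\,\sigma_L(T)$ for all $h\leq h_0$. Under the hypotheses
of the second part, $\sigma_L(T_h)\geq1.95\,\tau_{\alpha,h}$. On the same event
\eqref{eq:event}, we then have
\[
r_L(\hat T_h)\geq\sigma_L(T_h)-\|\hat T_h-T_h\|>\tau_{\alpha,h}.
\]
Hence also $\hat L(\tau_{\alpha,h},h)\geq L$, which proves \eqref{eq:exact}.
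\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
(i) The transition graph of $A$ has a cycle, possibly a loop, through fewer than
$L$ states. Otherwise every closed walk would decompose into cycles of length
$L\geq2$, contrary to aperiodicity. Let $x_1,\ldots,x_{n+1}$ run around this
cycle, and pick a point $y_\ell$ in the support of the $\ell$-th emission
distribution for each $\ell$.

At the sample $(y_{x_1},\ldots,y_{x_{n+1}})$, the operator $\hat T_h$ has rank
less than $L$, so $r_L(\hat T_h)=0$. The map $y\mapsto k_y$ is continuous into
$L^2(\R^d)$. Hence there are open balls $B_\ell$ centered at $y_\ell$ such that
$r_L(\hat T_h)<\tau$, and so $\hat L(\tau,h)<L$, whenever $Y_t\in B_{x_t}$ for
all $t$. This event has probability at least
\[
\pi_{x_1}\prod_{t=1}^nA[x_t,x_{t+1}]\;\prod_{t=1}^{n+1}\int_{B_{x_t}}f_{x_t}>0 .
\]

(ii) The level $\alpha_\star$ solves $2\tau_{\alpha_\star,h}=\sigma_L(T)$. Thus
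$\tau_{\alpha_\star,h}\geq\tau_{\alpha,h}$, so that $\alpha_\star\leq\alpha$ and
$\hat L(\tau_{\alpha,h},h)\geq\hat L(\tau_{\alpha_\star,h},h)$. It remains to
apply \eqref{eq:exact} at level $\alpha_\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The random operator $R=n^{-1}\sum_{t=1}^nk_{Y_t}\otimes\mu_{X_{t+1}}$ has its
range in the span of $\mu_1,\ldots,\mu_L$. By \eqref{eq:r},
\[
r_{L+1}(\hat T_h)\leq\|\hat T_h-R\|=\frac{\kappa_h}{n}\Big\|\sum_{t=1}^nW_t\Big\|,
\qquad W_t=\kappa_h^{-1}\,k_{Y_t}\otimes(k_{Y_{t+1}}-\mu_{X_{t+1}}).
\]
The norm of $W_t$ is the distance from the unit vector
$\kappa_h^{-1/2}k_{Y_{t+1}}$ to its conditional mean given $X_{t+1}$, so
$\|W_t\|\leq2$ and $\E\|W_t\|^2\leq1$. For the filtration of Lemma~\ref{lem:mix},
$W_t$ is adapted and $\E[W_t\mid\F_{t-1},X_{t+1}]=0$. Lemma~\ref{lem:conc} with
$\gamma=0$ and $a=\ln(1/\alpha)$ gives the result.
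\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
Since $n^{1/2}\tau_n/\kappa_{h_n}\to\infty$, for large $n$ we can write
$\tau_n=\tau_{\alpha_n,h_n}$ with $\alpha_n\to0$. Eventually $h_n\leq h_0$ and
$2\tau_n\leq\sigma_L(T)$, and \eqref{eq:exact} applies.
\end{proof}

\section{Proofs of the preliminary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Define $\lambda>0$ by $2\lambda^2n(1+\gamma)=a$, and let
\[
\Phi(x)=\cosh(\lambda\|x\|)-1=\sum_{q\geq1}\frac{\lambda^{2q}\|x\|^{2q}}{(2q)!}.
\]
This is an entire function of $\|x\|^2$, so it is smooth, with $\Phi(0)=0$ and
$\Phi'(0)=0$. The second derivative of $\|x\|^{2q}$ is the bilinear form
\[
(v,w)\mapsto2q\|x\|^{2q-2}\langle v,w\rangle
+2q(2q-2)\|x\|^{2q-4}\langle x,v\rangle\langle x,w\rangle ,
\]
whose norm is at most $2q(2q-1)\|x\|^{2q-2}$. Summing over $q$ gives
\begin{equation}\label{eq:hessian}
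|\Phi''(x)[v,w]|\leq\lambda^2\big(1+\Phi(x)\big)\|v\|\,\|w\| .
\end{equation}

For real $s\in(0,n]$, put $V_s=V_{\lceil s\rceil}$, $\F_s=\F_{\lceil s\rceil}$
and $S_s=\int_0^sV_t\dd t$. Then $S_n=\sum_{t=1}^nV_t$, and $S_s$ and $V_s$ are
bounded and $\F_s$-measurable. Fix $u\in(0,n]$. The function
$s\mapsto\Phi(S_s)+\Phi'(S_s)[S_u-S_s]$ is continuous and piecewise $C^1$. It
equals $0$ at $s=0$ and $\Phi(S_u)$ at $s=u$. Integrating its derivative, we get
\begin{equation}\label{eq:path}
\Phi(S_u)=\int_0^u\Phi''(S_s)[V_s,\,S_u-S_s]\dd s .
\end{equation}
In the expectation of the integrand, $S_u-S_s$ may be replaced by
$\E[S_u-S_s\mid\F_s]$. By \eqref{eq:hyp},
\[
\big\|\E[S_u-S_s\mid\F_s]\big\|\leq\int_s^n\big\|\E[V_t\mid\F_s]\big\|\dd t
\leq2(\lceil s\rceil-s)+\gamma=:c(s),
\]
and $\int_0^nc(s)\dd s=n(1+\gamma)$. Let $\varphi(u)=1+2\,\E\Phi(S_u)$, which is
continuous. From \eqref{eq:hessian}, \eqref{eq:path} and the first two bounds in
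\eqref{eq:hyp},
\[
\varphi(u)\leq1+2\lambda^2\int_0^uc(s)\,\E\big[\|V_s\|+\|V_s\|\Phi(S_s)\big]\dd s
\leq1+2\lambda^2\int_0^uc(s)\varphi(s)\dd s .
\]
Gr\"onwall's lemma yields $\varphi(n)\leq\exp(2\lambda^2n(1+\gamma))=e^a$. Hence
\[
2\,\E\Phi(S_n)\leq e^a-1<ae^a .
\]

The event in the lemma is $\{z\geq2a+\sqrt a\}$, where $z=\lambda\|S_n\|$. On
this event,
\[
2\Phi(S_n)=e^z(1-e^{-z})^2\geq e^{2a}e^{\sqrt a}\big(1-e^{-\sqrt a}\big)^2
=2e^{2a}\big(\cosh\sqrt a-1\big)\geq ae^{2a}.
\]
By Markov's inequality, its probability is less than $ae^a/(ae^{2a})=e^{-a}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Each $U_t$ is an $\F_t$-measurable unit vector, so $\|V_t\|\leq2$ and
$(\E\|V_t\|)^2\leq\E\|V_t\|^2=1-\|\E U_t\|^2\leq1$.

Fix $s$ and write $t=s+1+j$ with $j\geq0$. The terms with $j<\tm$ contribute at
most $2\tm$ to the sum in \eqref{eq:hyp}. For the other terms, $j=q\tm+i$ with
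$q\geq1$ and $0\leq i<\tm$. In particular $t\geq s+2$, so the law of
$(Y_t,Y_{t+1})$ given $\F_s$ and $X_t$ depends only on $X_t$. By the Markov
property,
\[
\E[V_t\mid\F_s]=\sum_{\ell=1}^L\big(A^j[X_{s+1},\ell]-\pi_\ell\big)\,
\E[U_t\mid X_t=\ell].
\]
Since $A\Pi=\Pi A=\Pi^2=\Pi$ and $\|A\|_\infty=1$, it follows that
\[
\big\|\E[V_t\mid\F_s]\big\|\leq\|A^j-\Pi\|_\infty
=\big\|(A^{\tm}-\Pi)^qA^i\big\|_\infty\leq2^{-q}.
\]
These terms contribute at most $\tm\sum_{q\geq1}2^{-q}=\tm$, so the whole sum is
at most $3\tm$.
\end{proof}

\end{document}
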